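# Order-Optimal Kernel Reinforcement Learning from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel feature mappings let an agent generalize across infinitely many states. For learning from one uninterrupted trajectory, however, the known regret bounds are far from the rate $\sqrt{\Gamma T}$ of kernel bandits, where $\Gamma$ is the maximum information gain. We show that this rate is attainable. For average-reward MDPs whose Bellman backups have bounded norm in a reproducing kernel Hilbert space, we give a polynomial-time algorithm with regret $\tilde O(H\sqrt{\Gamma T})$, where $H$ bounds the span of the optimal bias. A variant has the same dependence on $\Gamma$ and $T$ in discounted MDPs. The algorithm needs no resets, simulator, mixing assumption or optimistic closure. For Matérn kernels the exponent of $T$ is optimal at every smoothness. The proof shows that the norm bound forces a hidden regeneration structure, which makes one trajectory nearly as good as a fixed design.

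## 1 Introduction

Zhou, He and Gu (2021) asked whether a feature mapping suffices for efficient learning in an infinite-horizon Markov decision process (MDP), without a simulator or ergodicity. For $d$-dimensional features they obtained regret of order $d\sqrt T$.

Rich feature mappings are infinite dimensional, and the role of $d$ is then played by the information gain $\Gamma$, which grows with $T$. A bound of order $\Gamma\sqrt T$ is at least linear in $T$ for Matérn kernels of low smoothness. Kernel bandits admit regret $\tilde O(\sqrt{\Gamma T})$, because they can be run on designs that are independent of the noise. In an MDP without resets this seems impossible, since the noise in one observation is the state at which the next is made. Vakili (2024) posed order-optimal kernel reinforcement learning as an open problem for episodic MDPs, and also raised its infinite-horizon versions. This paper addresses the latter:

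> *Can a kernel MDP be learned from a single trajectory at the rate of a kernel bandit?*

It can. Our contributions are as follows.

- For average-reward kernel MDPs we prove regret $\tilde O(H\sqrt{\Gamma T})$, using polynomial time and polylogarithmically many policy changes. To our knowledge this is the first order-optimal bound for general kernels without resets.
- For the discounted regret studied by Zhou, He and Gu we prove the bound $\mathrm{poly}(1/(1-\gamma))\cdot\tilde O(\sqrt{\Gamma T})$.
- We show that a trajectory of any kernel MDP, sampled at polylogarithmic gaps, is an adaptive interleaving of polylogarithmically many i.i.d. streams. This gives confidence intervals without the usual extra factor $\sqrt\Gamma$.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the algorithm, Section 5 the theorems and Section 6 the plan of the proof. Section 7 concludes. Full proofs are in the appendices.

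**Notation.** We write $x=(s,a)$, $x_t=(s_t,a_t)$ and $Pf(x)=\int f\,dP(\cdot|x)$. A stationary policy $\pi$ has state transition kernel $K=\sum_a\pi(a|s)P(\cdot|s,a)$, and $\bar f(s)=\sum_a\pi(a|s)f(s,a)$. The notation $\tilde O$ hides a polynomial in the norm bound $B$ and in the logarithm $L$, both defined below.

## 2 Related Work

**Infinite-horizon MDPs with linear features.** The discounted bound of Zhou, He and Gu (2021) for linear mixture models was sharpened to the minimax rate by Zhou, Gu and Szepesvári (2021). For average-reward linear MDPs, Wei et al. (2021) and Hong et al. (2025) obtain regret of order $\sqrt{d^3T}$. These bounds are at least linear in the dimension.

**Episodic kernel MDPs.** The bound of Yang et al. (2020) involves a covering number of value functions and can be vacuous. Chowdhury and Oliveira (2023) avoid it by assuming *optimistic closure*: the algorithm's value functions have bounded RKHS norm. Maran et al. (2024) treat smooth MDPs by local linearization. Kayal et al. (2025) study reward-free sample complexity. Hu and Simchi-Levi (2026) obtain minimax regret for Sobolev kernels. All of these use resets.

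**Kernel MDPs without resets.** The closest work is Vakili and Olkhovskaya (2024). For average reward they prove sublinear regret under optimistic closure, at a rate no better than $T^{3/4}$. We remove that assumption and attain the bandit rate of Valko et al. (2013).

**Techniques.** We borrow several ideas.

- Lemma 6.1 applies the little Grothendieck theorem (see Pisier, 2012). Its conclusion resembles coverability (Xie et al., 2023).
- Lemma 6.2 combines splitting (Nummelin, 1978) with dependent random choice (Gowers, 1998; Fox and Sudakov, 2011).
- Decoupling by a union bound over sample counts follows the tabular analysis of Zhang et al. (2024).
- Estimating small increments of value iteration follows Sidford et al. (2018) and Jin et al. (2024).
- The barrier in our planner is a smooth form of span regularization (Bartlett and Tewari, 2009).

## 3 Preliminaries

The state space $\mathcal S$ is standard Borel and the action set $\mathcal A$ has $A$ elements. The reward $r(x)\in[0,1]$ is known and the transition kernel $P$ is unknown. The learner starts at an arbitrary state and follows one trajectory for $T\ge2$ steps.

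**Definition 3.1.** The MDP is a *kernel MDP* with norm bound $B$ if there is a known map $\phi$ from $\mathcal S\times\mathcal A$ to the unit ball of a Hilbert space such that every bounded measurable $f$ satisfies
$$Pf(x)=\langle\phi(x),\theta_f\rangle\qquad\text{for some }\theta_f\text{ with }\|\theta_f\|\le B\|f\|_\infty .$$

Taking $f=1$ shows that $B\ge1$. The learner knows $B$ and a number $\Gamma\in[1,T]$ with
$$\Gamma\ge\sup_{x_1,\dots,x_T}\log\det\Big(\mathrm{Id}+\sum_t\phi(x_t)\phi(x_t)^\top\Big).$$
As is usual for kernel bandits, it also has a discretization of the features. This is a map $\tilde\phi$ with $\|\tilde\phi-\phi\|\le1/T$ that takes at most $\mathcal N$ values, all in the range of $\phi$. We take $\mathcal N\ge A$.

**Example 3.2.** Suppose $\mathcal S=[0,1]^{d'}$ and each transition density $x\mapsto P(s'|x)$ has RKHS norm at most $u$, as in Vakili (2024). Then Definition 3.1 holds with $B=u$. For a Hölder kernel on a bounded subset of $\mathbb R^d$ and $A\le\mathrm{poly}(T)$, we have $\log\mathcal N=O(d\log T)$.

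**Example 3.3.** Linear MDPs are the finite-dimensional case. They include the feature-embedding example of Zhou, He and Gu (2021). General linear mixture models are not included.

**Average reward.** We assume that there are $\rho^*$ and $h^*:\mathcal S\to[0,H]$, with $H\ge1$ known, such that
$$\rho^*+h^*(s)=\max_a\,[r+Ph^*](s,a).$$
The regret is $\mathrm{Regret}(T)=\sum_{t\le T}(\rho^*-r(x_t))$.

**Discounted reward.** Here nothing beyond the kernel model is assumed. As in Zhou, He and Gu (2021),
$$\mathrm{Regret}_\gamma(T)=\sum_{t\le T}\big(V^*(s_t)-V^\pi_t(s_t)\big),$$
where $V_t^\pi$ is the learner's expected discounted return from time $t$, given the history.

## 4 The Proposed Algorithm

Let $L=\lceil c_0\log(2BT\mathcal N/\delta)\rceil$ for a large absolute constant $c_0$. Set
$$C=2B^2,\quad N=\lceil\sqrt{T/\Gamma}\rceil,\quad\epsilon=1/N,\quad\eta=1-1/L,\quad p=2L^2,$$
$$I=\lceil4CL^2\rceil,\quad J=\lceil70CIL^3\rceil,\quad q=3pJ+1,\quad k=5\lceil2^{38}C^{12}L^2\rceil,$$
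$$\lambda=2\cdot10^4IJL^5,\quad\mathcal B=10^5k^3q^2JL^4\sqrt{\Gamma T},\quad\kappa=8H,\quad\Lambda=H+\kappa\log(2T).$$
Each of $I,J,q,k,\lambda$ is $(BL)^{O(1)}$.

**Collecting data.** Time is divided into *batches*, each with one stationary policy. Times within a batch are numbered from 1. Each time is marked independently with probability $1/(2k)$. A marked time $t>k$ is *kept* if none of the preceding $k$ times is marked. The transition $(x_t,s_{t+1})$ is then placed in a uniformly random *cell* $c\in[q]\times[N]$ of that batch.

Suppose a cell contains the transitions $(x_j,s_j')$. With $\xi_j=\tilde\phi(x_j)$ and $\xi=\tilde\phi(x)$, put
$$\Sigma_c=\epsilon\,\mathrm{Id}+\sum_j\xi_j\xi_j^\top,\qquad\sigma_c^2(x)=\xi^\top\Sigma_c^{-1}\xi,\qquad\omega_j(x)=\xi^\top\Sigma_c^{-1}\xi_j .$$
For a batch $b$, let $v_b=\epsilon\sum_cu_c$, where $u_c=\min(1,\sigma_c^2)$ and the sum is over its cells. The current *width* is
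$$w(x)=\min\Big\{1,\ kJ\Big(\epsilon+\min_{b\text{ completed}}v_b(x)\Big)\Big\}.$$
It starts at 1, never increases, and is at least $\epsilon$.

**Estimating backups.** A *call* with range $M$ presents functions $0=f_0,f_1,\dots,f_N$ with $0\le f_n-f_{n-1}\le M\epsilon$. Each may depend on the earlier answers. The $\ell$-th call uses only the cells $(\ell,1),\dots,(\ell,N)$. At the point $x$ it takes these from the completed batch minimizing $v_b(x)$, and answers
$$\hat Pf_n(x)=\mathrm{clip}_{[0,M]}\sum_{m\le n}\mathbb 1\{\sigma_{(\ell,m)}(x)\le1\}\sum_{j\in(\ell,m)}\omega_j(x)\,(f_m-f_{m-1})(s_j').$$
With no data the answer is 0. For a single $f:\mathcal S\to[0,M]$, we obtain $\hat Pf$ from one call with $f_n=nf/N$.

**Planning.** The planner is given a lower estimate $\rho\ge-1$ of $\rho^*$. Let
$$\psi(z)=2e^{(z-\Lambda)/\kappa},\qquad\chi(z)=z+\psi(z).$$
The barrier $\psi$ keeps the values bounded. A floor that descends from $\Lambda$ to 0 keeps successive iterates close.

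> **Algorithm 1: Plan$(Q^{\rm old})$.** Set $h^{(0)}\equiv\Lambda$ and $Z_0\equiv\Lambda$. Using one call of range $\Lambda$, for $n=1,\dots,N$:
> 1. Set $Q^{(n)}=\min\{Q^{\rm old},\,r-\rho+Z_{n-1}\}$.
> 2. Set $h^{(n)}(s)=\max\{\Lambda(1-n\epsilon),\ \chi^{-1}(\max_aQ^{(n)}(s,a))\}$.
> 3. Present $f_n=\Lambda-h^{(n)}$. Let $Z_n$ be $\Lambda-\hat Pf_n+\Lambda w$, clipped to $[Z_{n-1}-\Lambda\epsilon,\,Z_{n-1}]$.
>
> Return $(Q^{(N)},h^{(N)})$.

**Exploration.** The algorithm keeps an exploration value $G(s,a)$ and nonempty *active sets* $\mathcal A(s)$. They define
$$W(s)=\Big(\sum_{a\in\mathcal A(s)}G(s,a)^p\Big)^{1/p},\qquad\pi(a|s)\propto G(s,a)^{p-1}\,\mathbb 1\{a\in\mathcal A(s)\}.\tag{1}$$
A *sweep* makes one call of range $3L$ and sets
$$G\leftarrow\min\{G,\ w+\eta(\hat PW+3Lw)\}.\tag{2}$$
It then recomputes the active sets and $W$.

> **Algorithm 2: Run$(T',\rho)$.** Start with no data and $Q_0\equiv\Lambda+2$. Stop after $T'$ steps. For phases $i=1,2,\dots$:
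> 1. Set $w_i=w$, $(Q_i,h_i)=\mathrm{Plan}(Q_{i-1})$ and $\Delta_i(s,a)=\max_{a'}Q_i(s,a')-Q_i(s,a)$. Set $G\equiv2L$. Throughout the phase, $\mathcal A(s)=\{a:\Delta_i(s,a)\le\lambda\Lambda G(s,a)\}$.
> 2. Play a batch with the policy (1) until, within this batch, (a) $\sum_tw_i(x_t)\ge\lambda\mathcal B$ or (b) $\sum_tW(s_t)\ge\mathcal B$.
> 3. Update $w$. If (a) holds, the phase is complete. Otherwise perform $p$ sweeps and return to step 2.

If $J$ batches are completed, the run makes the ensuing update and then acts arbitrarily. We show that this is unlikely. At most $q$ calls are made.

The full algorithm performs runs of lengths $T'=1,2,4,\dots$ consecutively along the trajectory. The first uses $\rho=-1$. Put
$$\mathcal E=\lambda\Lambda\mathcal B,\qquad\mathcal R=7J\mathcal E.$$
After a run of length $T'$, the next uses $\rho=\max\{-1,(\text{reward collected}-\mathcal R)/T'\}$.

**The discounted variant.** Let $H=1/(1-\gamma)$, and increase $L$ if necessary so that $L\ge H$. Use one run with one phase, no planner and only the stopping rule (b). Maintain functions $\underline Q\le\overline Q$, initially 0 and $H$, with maxima $\underline V,\overline V$ over actions. The active sets are
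$$\mathcal A(s)=\{a:\overline Q(s,a)\ge\underline V(s)\}.$$
Each sweep makes two further calls, on the current $\overline V$ and $\underline V$. It replaces $\overline Q$ by $r+\gamma(\hat P\overline V+Hw)$ and then $\underline Q$ by $r+\gamma(\hat P\underline V-Hw)$. Each is clipped to the current interval $[\underline Q,\overline Q]$.

**Implementation.** An answer depends on $f_n$ only through its values at stored states. Every function above can therefore be evaluated at a new state by replaying the stored regressions. Given $r$, $\tilde\phi$ and kernel evaluations, this takes $\mathrm{poly}(T,A,B,L)$ real operations, including evaluations of the scalar function $\chi^{-1}$.

## 5 Main Theory

**Theorem 5.1.** *There is an absolute constant $c$ such that, in every average-reward kernel MDP, with probability at least $1-\delta$,*
$$\mathrm{Regret}(T)\le(BL)^c\,H\sqrt{\Gamma T},$$
*and the policy changes at most $(BL)^c$ times.*

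**Theorem 5.2.** *There is an absolute constant $c$ such that, in every discounted kernel MDP, the discounted variant with $\delta=1/T$ satisfies*
$$\mathbb E\,\mathrm{Regret}_\gamma(T)\le\Big(\frac{B\log(2T\mathcal N)}{1-\gamma}\Big)^c\sqrt{\Gamma T}.$$

The usual bandit lower bound (Scarlett et al., 2017) transfers to this setting.

**Proposition 5.3.** *Let $\varphi$ map $\mathcal A$ to the unit ball. Suppose $m\ge2$ functions $f_i=\langle\varphi,\theta_i\rangle$, with $\|\theta_i\|\le1$, are nonnegative, have disjoint supports and have maximum $\zeta\le1/4$. If $T\zeta^2\le m/24$, then every algorithm has $\mathbb E\,\mathrm{Regret}(T)\ge\zeta T/4-1$ in some two-state kernel MDP with $\phi=(1,\varphi)/\sqrt2$, $B=3$ and $H=1$.*

**Remark 5.4.** Orthonormal features give the lower bound $\Omega(\sqrt{AT})$ for large $T$, with $\Gamma=O(A\log T)$. So $\sqrt{\Gamma T}$ cannot be improved beyond logarithms.

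For a Matérn kernel of smoothness $\alpha$ in dimension $d$, we have $\Gamma=\tilde O(T^{d/(2\alpha+d)})$ (Vakili et al., 2021). Theorem 5.1 then gives regret
$$\tilde O\big(H\,T^{(\alpha+d)/(2\alpha+d)}\big)\qquad\text{for every }\alpha>0.$$
On a fine grid of actions in $[0,1]^d$, the standard bump functions give $m\asymp\zeta^{-d/\alpha}$ (Bull, 2011). Proposition 5.3 shows that this exponent is optimal.

**Remark 5.5.** The exponent $c$ is large, and we have not optimized it. The theorems determine the rate when $B$ is a constant, as in Vakili's formulation. They do not improve known bounds for linear MDPs with $B=\sqrt d$. We do not claim optimality in $H$ or $1-\gamma$.

## 6 Proof Sketch of the Main Theory

The first two lemmas describe kernel MDPs. The learner never computes the objects in them.

**Lemma 6.1.** *There is a probability measure $\nu$ on $\mathcal S$ such that every $P(\cdot|x)$ has a density whose squared $L^2(\nu)$ norm is at most $C$.*

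Call a set $F$ *rare* if $\nu(F)\le1/(4C)$. By Cauchy–Schwarz, a rare set has $P(F|x)\le1/2$ for every $x$.

**Lemma 6.2.** *For every stationary policy there are probability measures $\mu_1,\dots,\mu_{k^2}$ and weights $c_i(s)\ge0$ such that, for all $s$,*
$$K^k(s,\cdot)\ge\sum_ic_i(s)\mu_i,\qquad\sum_ic_i(s)\ge1-e^{-L}.$$

The chain need not mix, since the weights may depend strongly on $s$. Still, the past can influence the kept samples only through the number drawn from each source $\mu_i$. A union bound over these numbers gives the next lemma.

**Lemma 6.3.** *With probability at least $1-(JT+1)e^{-L}$, every answer in a run satisfies $|\hat Pf_n-Pf_n|\le Mw$ at all $x$.*

The remaining lemmas hold on a good event defined in Appendix A. In the average-reward case they assume
$$g:=\rho^*-\rho\ge1/T,\qquad gT'\le6\mathcal R.\tag{3}$$

**Lemma 6.4.** *We have $0\le h_i\le h_{i-1}\le\Lambda$ (with $h_0\equiv\Lambda$), $\Delta_i\le2\Lambda$ and $\psi(h_i)\ge7g/8$. Moreover, for some function $e_i$ with $0\le e_i\le3\Lambda w_i$,*
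$$Ph_i(x)-h_i(s)=\rho-r(x)+\psi(h_i(s))-\Delta_i(x)-e_i(x).\tag{4}$$

**Lemma 6.5.** *Every batch of phase $i$ satisfies*
$$\sum_t(\Delta_i+e_i)(x_t)\le6\mathcal E,\qquad\sum_t\big(\rho-r(x_t)+\psi(h_i(s_t))\big)\le7\mathcal E,\qquad\sum_t(r(x_t)-\rho^*)\le\mathcal E .$$

Thus each batch has small regret, and it remains to count the batches.

**Lemma 6.6.** *At the start of every batch, $G\ge w+\eta PW$ and $\epsilon\le W\le3L$. If at most $I$ phases begin, then fewer than $J$ batches are completed. This also holds for the discounted variant.*

**Lemma 6.7.** *Fewer than $I$ phases are completed.*

Both counts rest on the fact that a trajectory cannot remain in a rare set. A batch that exhausts budget (b) therefore typically reduces $W$ on a set that is not rare. A completed phase gives a new rounded value of $(h_i,\log W)$ to a set that is not rare. Each can happen only polylogarithmically often.

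## 7 Conclusion

With a bounded backup norm, learning from one trajectory has the same dependence on $\Gamma$ and $T$ as a kernel bandit. The optimal dependence on the span, the discount factor and $B$ remains open. Our argument also does not cover episodes whose initial states are chosen by an adaptive adversary.

## Appendix A: Proof of Main Theory

### A.1 The good event

Sums over $t$ run over one batch $t=1,\dots,\tau$ unless stated otherwise. We use two standard bounds.

- **(M)** Suppose each term of a martingale difference sequence lies, given the past, in an interval of length $z$. By Azuma–Hoeffding, with probability $1-2e^{-2L}$ its first $T$ partial sums are at most $z\sqrt{TL}$ in absolute value. In particular, if $f:\mathcal S\to[0,z]$ is determined at the start of the batch, then $|\sum_t(Pf(x_t)-f(s_t))|$ and $|\sum_t(Kf-f)(s_t)|$ are at most $2z\sqrt{TL}$.
- **(R)** Suppose a rare set $F$ is determined at the start of the batch. With probability $1-T2^{-L}$, no $L$ consecutive states among $s_2,\dots,s_\tau$ all lie in $F$.

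The good event consists of the event of Lemma 6.3, the event (7) below, and all instances of (M) and (R) used in Appendix B. There are $(BL)^{O(1)}$ instances over all runs. For large $c_0$, the good event has probability at least $1-\delta$.

### A.2 Proof of Theorem 5.1

Suppose a run satisfies (3). By Lemmas 6.6 and 6.7 it has at most $J$ batches. Lemma 6.4 gives
$$\rho^*-r\le\rho-r+\psi(h_i)+g/8.$$
By Lemma 6.5, the regret of the run is at most $\mathcal R+gT'/8\le2\mathcal R$, and its reward is at most $T'\rho^*+J\mathcal E$.

The reward bound shows that the next run has gap $g'\ge1/T$. The regret bound shows that
$$g'\cdot2T'\le2(2\mathcal R+gT'/8)\le6\mathcal R.$$
So (3) passes to the next run, and it holds for the first. There are at most $1+\log_2T$ runs, and $\mathcal R=(BL)^{O(1)}H\sqrt{\Gamma T}$. ∎

### A.3 Proof of Theorem 5.2

On the good event, induction gives $\underline Q\le Q^*\le\overline Q$. We claim also that $\overline Q-\underline Q\le4HG$, which holds initially.

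Suppose the claim holds before a sweep. A maximizer of $\overline Q(s,\cdot)$ is active, so $\overline V-\underline V\le4HW$. Since $\gamma\le\eta$, the new difference $\overline Q-\underline Q$ is at most
$$\min\{4HG,\ \gamma P(\overline V-\underline V)+4Hw\}\le4H\min\{G,\ w+\eta PW\}.$$
By (2) and Lemma 6.3, this is at most $4H$ times the new $G$.

An active action therefore has
$$\Delta^*(s,a):=V^*(s)-Q^*(s,a)\le(\overline V-\underline V)(s)+(\overline Q-\underline Q)(s,a)\le8HW(s).$$
By Lemma 6.6, $\sum_{t\le T}\Delta^*(x_t)\le8HJ(\mathcal B+3L)$ over the whole trajectory.

Finally, $V^*(s_t)-V^\pi_t(s_t)$ is the conditional expectation of $\sum_{j\ge0}\gamma^j\Delta^*(x_{t+j})$, and $\Delta^*\le H$. Hence
$$\mathbb E\,\mathrm{Regret}_\gamma(T)\le H\,\mathbb E\sum_{t\le T}\Delta^*(x_t)+H^3\le8H^2J(\mathcal B+3L)+H^2+H^3.\qquad∎$$

### A.4 Proof of Proposition 5.3

Take states $\{0,1\}$, reward $r(s,a)=s$ and $P_i(1|s,a)=1/2+f_i(a)$. Then $B=3$ is valid, $h^*(s)=s$ and $\rho^*=1/2+\zeta$.

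Let $T_i$ count the actions played in the support of $f_i$. Under the model $P_0(1|s,a)=1/2$, some $i$ has $\mathbb E_0T_i\le T/m$. The KL divergence between the trajectory laws under $P_0$ and $P_i$ is then at most $3\zeta^2T/m\le1/8$. Pinsker's inequality gives $\mathbb E_iT_i\le3T/4$. The expected regret is at least $\zeta(T-\mathbb E_iT_i)-1$. ∎

## Appendix B: Proof of Lemmas in Section 6

### B.1 Proof of Lemma 6.1

We use the little Grothendieck theorem (Pisier, 2012, Section 5). It states that for compact $\Omega$ and a bounded linear map $U$ from $C(\Omega)$ to a real Hilbert space, some probability measure $\nu$ satisfies
$$\|Uf\|^2\le\tfrac\pi2\|U\|^2\int f^2d\nu\qquad\text{for all }f\in C(\Omega).$$

After a Borel isomorphism, $\mathcal S$ is a compact metric space. Projecting $\theta_f$ onto the closed span of the features makes $f\mapsto\theta_f$ linear, with norm at most $B$. Hence $|Pf(x)|^2\le C\int f^2d\nu$ for all $x$ and all continuous $f$. The Riesz representation theorem in $L^2(\nu)$ gives the density. ∎

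### B.2 Proof of Lemma 6.2

By convexity, the densities of $K$ obey the bound of Lemma 6.1. Write $s\to y$ if the density of $K(s,\cdot)$ at $y$ is at least $1/2$. The set of such $y$ has $K(s,\cdot)$-measure at least $1/2$, and hence $\nu$-measure at least $1/(4C)$.

Put $a=1/(32C^2)$ and define
$$m(s,z)=\nu\{y:s\to y\to z\},\qquad\Omega_s=\{z:m(s,z)\ge a\}.$$
Since $\int m(s,z)\,d\nu(z)\ge2a$ and $m\le1$, we have $\nu(\Omega_s)\ge a$.

*Good pivots.* Call a pair $(y,y')$ *thin* if $m(y,y')<a^3/4$. Let $b(z)$ be the $\nu\otimes\nu$-measure of the thin pairs with $y\to z\to y'$. By Fubini's theorem,
$$\int b\,d\nu=\iint m\,\mathbb 1\{\text{thin}\}\,d\nu\,d\nu\le a^3/4.$$
Call $z$ *good* if $b(z)\le a^2/2$. The points that are not good have measure at most $a/2$. So the good points of each $\Omega_s$ have measure at least $a/2$.

Let $z\in\Omega_s$ be good and let $z'\in\Omega_z$. The pairs $(y,y')$ with $s\to y\to z\to y'\to z'$ have measure at least $a^2$. Those that are not thin have measure at least $a^2/2$, and each has a set of midpoints of measure at least $a^3/4$. The four-step density from $s$ to $z'$ is thus at least $2^{-4}(a^2/2)(a^3/4)$. Therefore
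$$K^4(s,\cdot)\ge\frac{a^6}{128}\,\nu(\cdot\mid\Omega_z).$$

*Finitely many pivots.* Draw $R_0=\lceil(2/a)\log(4C)\rceil$ independent points $z_i$ from $\nu$. For each $s$, the probability that $\Omega_s$ contains no good $z_i$ is less than $1/(4C)$. So, with positive probability, the set of such $s$ is rare. Take the first successful tuple in an auxiliary i.i.d. sequence, which makes the choice measurable in $K$.

One step avoids a rare set with probability at least $1/2$. Hence
$$K^5(s,\cdot)=\sum_{i\le R_0}c_i'(s)\,\nu(\cdot\mid\Omega_{z_i})+K'(s,\cdot),$$
where $c_i'\ge0$ and $K'$ is a nonnegative kernel of mass at most $1-a^6/256$.

*Iteration.* With $n=k/5$,
$$K^{5n}=(K')^n+\sum_{l<n}(K')^l\,(K^5-K')\,K^{5(n-1-l)}.$$
The first term has mass at most $e^{-L}$. The second is a nonnegative combination of the $nR_0\le k^2$ measures $\nu(\cdot|\Omega_{z_i})K^{5j}$ with $j<n$. ∎

### B.3 Proof of Lemma 6.3

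*Coupling.* For each batch and each source $\mu_i$ of its policy, generate a stack of independent records from fresh random seeds. A record consists of $s\sim\mu_i$, an action $a\sim\pi(\cdot|s)$, a uniform cell, and a *response* $s'\sim P(\cdot|s,a)$.

Draw the marks first. For a kept time $t$, choose source $i$ with probability $c_i(s_{t-k})$, and take $(s_t,a_t,s_{t+1})$ and the cell from the next record of stack $i$. With the remaining probability, at most $e^{-L}$, declare failure and use the remainder kernel of Lemma 6.2. Fill in the path between times $t-k$ and $t$ from its conditional law.

Kept times are more than $k$ apart, so this generates the correct trajectory. Failure has probability at most $JTe^{-L}$. Without failure, the data of each batch consist of a prefix of each stack, whenever the batch stops.

The *profile* of a run lists, for each completed batch, the prefix lengths and whether rule (a) held. There are at most $J(2(T+1)^{k^2})^J\le e^{k^2JL}$ profiles.

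For each fixed profile, define an *ideal run* from the same seeds. It takes the prescribed prefixes, follows the prescribed stopping types, and performs the algorithm's computations. These computations depend only on the unordered contents of the cells. By induction on batches, the real run computes the same functions as the ideal run of its own profile.

*Errors in an ideal run.* Policies, and hence sources, depend on responses only through earlier answers. We may therefore reveal each response when its cell is first used. It then has conditional law $P(\cdot|x_j)$.

Fix a call $\ell$, a batch $b$, an index $n$ and a value $\xi=\tilde\phi(x)$. Write $v=v_b(x)$ and $d_m=f_m-f_{m-1}$. The function $d_m$ is determined before cell $(\ell,m)$ is revealed. The error before clipping has three parts.

1. *Skipped cells.* Each cell with $\sigma_c>1$ contributes at most $M\epsilon=M\epsilon u_c$. The total is at most $Mv$.

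2. *Noise.* Each other cell has $\sum_j\omega_j^2\le\sigma_c^2=u_c$. The terms $\omega_j(d_m(s_j')-Pd_m(x_j))$ are martingale differences whose squared ranges sum to at most $M^2\epsilon v$. Their sum is at most $Mk\sqrt{JL\epsilon v}$ in absolute value, except with probability $2e^{-2k^2JL}$.

3. *Bias.* We have $\sum_j\omega_j\xi_j-\xi=-\epsilon\Sigma_c^{-1}\xi$, whose norm is at most $\sqrt\epsilon\,\sigma_c$. Also $\sum_j|\omega_j|\le\sqrt T\sigma_c$, $\|\phi-\tilde\phi\|\le1/T\le\epsilon$ and $\|\theta_{d_m}\|\le BM\epsilon$. Hence
$$\Big|\sum_j\omega_jPd_m(x_j)-Pd_m(x)\Big|\le BM\epsilon\,(2\sqrt{\epsilon u_c}+\epsilon).$$
By Cauchy–Schwarz, the total over $m$ is at most $BM(2\sqrt{\epsilon v}+\epsilon)$.

The three parts sum to at most $MkJ(\epsilon+v)$. Clipping cannot increase the error and makes it at most $M$. A union bound over profiles and the $qJN\mathcal N$ choices above costs at most $e^{-L}$. ∎

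### B.4 Proof of Lemma 6.4

The map $\chi^{-1}$ is increasing and 1-Lipschitz, and $\chi(\Lambda)=\Lambda+2$. So $\Lambda-\Lambda\epsilon\le h^{(1)}\le\Lambda$. Both the floor and $Z_n$ decrease by at most $\Lambda\epsilon$ per step. Thus $0\le h^{(n-1)}-h^{(n)}\le\Lambda\epsilon$ for every $n$, and the call is legitimate.

We claim that
$$Ph^{(n)}\le Z_n\le Ph^{(n)}+2\Lambda w_i.\tag{5}$$
The unclipped estimate satisfies (5) by Lemma 6.3. By induction, the upper clipping level satisfies $Z_{n-1}\ge Ph^{(n)}$. The lower one satisfies $Z_{n-1}-\Lambda\epsilon\le Ph^{(n)}+2\Lambda w_i$. This proves (5).

Since $\psi(H)=1/T\le g\le2=\psi(\Lambda)$, there is $z\in[0,\Lambda-H]$ with $\psi(H+z)=g$. The function $\underline h=h^*+z$ lies in $[0,\Lambda]$ and satisfies
$$\max_a\,[r-\rho+P\underline h]=\underline h+g\ge\chi(\underline h).$$

Assume inductively that
$$h_{i-1}\ge\underline h,\qquad\chi(h_{i-1})=\max_aQ_{i-1},\qquad Q_{i-1}\ge r-\rho+Ph_{i-1}.$$
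These hold for $i=1$. By (5) and induction on $n$, we get $\chi^{-1}(\max_aQ^{(n)})\ge\underline h\ge0$ for every $n$. The final floor is therefore inactive, so $\chi(h_i)=\max_aQ_i$ and $h_i\ge\underline h$. Since $Q_i\le Q_{i-1}$, also $h_i\le h_{i-1}$.

Both terms in the minimum defining $Q_i$ are now at least $r-\rho+Ph_i$. The second is at most $r-\rho+Ph_i+\Lambda(2w_i+\epsilon)$. Hence
$$e_i:=Q_i-(r-\rho+Ph_i)\in[0,3\Lambda w_i].$$
This closes the induction and gives (4).

Finally, $\psi(h_i)\ge\psi(z)=ge^{-H/\kappa}\ge7g/8$, and $-1\le Q_i\le\Lambda+2$ gives $\Delta_i\le2\Lambda$. ∎

### B.5 Proof of Lemma 6.5

Played actions are active, so $\Delta_i(x_t)\le\lambda\Lambda W(s_t)$. Also $W\le2LA^{1/p}\le3L$. The stopping rules give
$$\sum_t\Delta_i\le\lambda\Lambda(\mathcal B+3L)\le2\mathcal E,\qquad\sum_te_i\le3\Lambda(\lambda\mathcal B+1)\le4\mathcal E.$$
For the second claim, sum (4) and apply (M) to $h_i$. For the third, apply (M) to $h^*$ and use $r-\rho^*\le h^*-Ph^*$. ∎

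### B.6 Proof of Lemma 6.6

*The invariant.* Since $A^{1/p}\le e^{1/(2L)}$, we have $\eta A^{1/p}\le1-1/(2L)$. Thus $G\equiv2L$ satisfies $G\ge w+\eta PW$.

Within a phase, $w$, $G$, the active sets and $W$ only decrease. By Lemma 6.3, the second term in (2) lies between $w+\eta PW$ and $7Lw+\eta PW$. So the invariant persists. The bounds on $W$ follow from $\epsilon\le G\le2L$. Played actions satisfy $\eta PW\le G\le W$, so
$$KW\le W/\eta.\tag{6}$$

*Step 1: the new width is small under the policy just played.* For a batch with kernel $K$, let $w'$ be the width after it, and put
$$X=\sum_{t\le\tau}\sum_{j=k}^{2k}K^j\bar w'(s_t).$$
Extend the batch virtually to $T+2k$ steps. It then has at most $T$ kept times. Let $u_{c,t}$ and $v_t$ be computed from its kept times before $t$. Then $w'\le kJ(\epsilon+v_t)$ for $t\le\tau$.

Fix $j\in[k,2k]$ and a cell $c$. Time $t+j$ is kept and placed in $c$ with probability at least $1/(4kqN)$. This event is independent of the trajectory and of $u_{c,t}$. When it occurs, $u_{c,t}$ includes all earlier samples of $c$ except possibly the latest.

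The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) states that
$$\sum_l\min\big(1,\xi_l^\top\Sigma_{l-1}^{-1}\xi_l\big)\le2\log\det(\Sigma_n/\epsilon),\qquad\Sigma_l=\epsilon\,\mathrm{Id}+\sum_{l'\le l}\xi_{l'}\xi_{l'}^\top .$$
Applying it separately to the odd and even samples of $c$ gives
$$\mathbb E\sum_{t\le T}u_{c,t}(x_{t+j})\le16kqN\ \mathbb E\log\det\Big(\mathrm{Id}+N\sum_{l\in c}\xi_l\xi_l^\top\Big)\le16kqN\Gamma .$$
The last step is Jensen's inequality over the random assignment to cells.

Sum over cells and over $j$, using $N\Gamma\le2\sqrt{\Gamma T}$ and $\epsilon T\le\sqrt{\Gamma T}$. Given the past at the start of the batch, we obtain $\mathbb EX\le66k^3q^2J\sqrt{\Gamma T}$.

Call the batch *lucky* if $X\le132k^3q^2J\sqrt{\Gamma T}$. This has conditional probability at least $1/2$. By Azuma–Hoeffding, with probability at least $1-e^{-J/8}$,
$$\text{if $J$ batches are completed, then at least $J/4$ of them are lucky.}\tag{7}$$

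*Step 2: the effect of the sweeps.* Consider a batch followed by sweeps. Let $G,W$ be the functions used in it, and $G^{(u)},W^{(u)}$ those after $u$ sweeps. Put
$$Y^{(u)}=(W^{(u)})^p/W^{p-1}.$$
The map $z\mapsto\min(z,G)^p/G^{p-1}$ is increasing and $p$-Lipschitz on $[0,\infty)$. Using this, then $G\ge\eta PW$, then Hölder's inequality,
$$\frac{(G^{(u)})^p}{G^{p-1}}\le7Lp\,w'+\eta\,\frac{(PW^{(u-1)})^p}{(PW)^{p-1}}\le7Lp\,w'+\eta\,PY^{(u-1)}.$$

Multiply by $(G/W)^{p-1}$ and sum over the actions that were active during the batch. These weights are proportional to $\pi$, and by Hölder's inequality they total at most $A^{1/p}$. Since active sets shrink,
$$Y^{(u)}\le20L^3\bar w'+\big(1-\tfrac1{2L}\big)KY^{(u-1)}.$$
Iterating, and using $3Le^{-L}\le\epsilon\le\bar w'$, we obtain
$$Y^{(p)}\le22L^3\sum_{j<p}K^j\bar w'.\tag{8}$$

*Step 3: a lucky batch makes progress.* Let
$$F=\{Y^{(p)}<W/2\}=\{W^{(p)}<2^{-1/p}W\}.$$
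Suppose that the batch is lucky and that $F$ is rare. From any state, the next $L$ states all lie in $F$ with probability at most $2^{-L}$. Decompose according to the first visit outside $F$, and use (6), $\eta^{-L}\le4$ and (8):
$$K^LW\le4\sum_{j=1}^LK^j(W\mathbb 1_{F^c})+3L2^{-L}\le200L^4\sum_{j=0}^kK^j\bar w'.$$
Applying $K^k$ and summing along the batch gives
$$\sum_tK^{k+L}W(s_t)\le200L^4X<\mathcal B/2.$$

Now $W-K^{k+L}W=f-Kf$, where $f=\sum_{l<k+L}K^lW$ lies in $[0,6kL]$ and is determined at the start of the batch. By (M), $\sum_tW(s_t)<\mathcal B$. This contradicts rule (b), so $F$ is not rare.

Each lucky batch followed by sweeps therefore decreases $\int\log W\,d\nu$ by at least $(\log2)/(4Cp)$. This integral has range at most $\log(3LT)\le L$. So each phase has at most $12CL^3$ such batches, and one batch that completes it.

With at most $I$ phases, at most $13CIL^3<J/4$ completed batches are lucky. By (7), fewer than $J$ batches are completed. ∎

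### B.7 Proof of Lemma 6.7

Let $W_i$ be the function $W$ used in the last batch of a completed phase $i$. Give each state the *color*
$$\big(\lfloor h_i(s)/\kappa\rfloor,\ \lfloor\log_2W_i(s)\rfloor\big)$$
in that phase. There are at most $L^2$ colors. Let $F_n$ be the set of states whose color in phase $n$ differs from their color in every earlier phase. Then $\sum_n\nu(F_n)\le L^2$. Since $I\ge4CL^2$, it suffices to show that $F_n$ is not rare for any completed phase $n\le I$.

Consider any batch of phase $n$, and define $W_n$ and $F_n$ from its current $W$. These are determined at the start of the batch. Assuming that $F_n$ is rare, we show that this batch does not satisfy rule (a).

*Step 1: old costs remain small.* Fix $i<n$. Put
$$E=h_i-h_n\in[0,\Lambda],\qquad f=e^{-E/\kappa}=\frac{\psi(h_n)}{\psi(h_i)}\in(0,1].$$
Subtracting two instances of (4) gives
$$PE-E\le\psi(h_i)+\Delta_n+e_n-\Delta_i.$$

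Let $z_t=(E(s_{t+1})-E(s_t))/\kappa$ and $\Phi(z)=e^{-z}-1+z\ge0$. Then
$$\kappa f(s_t)\Phi(z_t)=\kappa\big(f(s_{t+1})-f(s_t)\big)+f(s_t)\big(E(s_{t+1})-E(s_t)\big).$$
Sum this identity and apply (M) to $f(s_t)(E(s_{t+1})-PE(x_t))$. Since $f\psi(h_i)=\psi(h_n)$ and $f\le1$,
$$\sum_tf(s_t)\big(\Delta_i(x_t)+\kappa\Phi(z_t)\big)\le\sum_t\big(\psi(h_n)+\Delta_n+e_n\big)+\kappa+\Lambda\sqrt{TL}\le60J\mathcal E.\tag{9}$$
The last step uses Lemma 6.5 and (3), which give $\sum_t\psi(h_n(s_t))\le8\mathcal E+gT'\le50J\mathcal E$.

Let $\mathcal W_t=\{t,\dots,\min(t+L-1,\tau)\}$, and suppose $E(s_t)\le\kappa$. There are two cases.

- If $E\le2\kappa$ throughout $\mathcal W_t$, then $f\ge e^{-2}$ there.
- Otherwise some $u\in\mathcal W_t$ has $E(s_u)\le2\kappa$ and $z_u\ge1/L$. Then $f(s_u)\Phi(z_u)\ge1/(3e^2L^2)$, while the sum of $\Delta_i$ over $\mathcal W_t$ is at most $2\Lambda L\le2\kappa L^2$.

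In both cases,
$$\sum_{u\in\mathcal W_t}\Delta_i(x_u)\le45L^4\sum_{u\in\mathcal W_t}f(s_u)\big(\Delta_i(x_u)+\kappa\Phi(z_u)\big).$$
Each time belongs to at most $L$ windows, so (9) gives
$$\sum_{t:\,E(s_t)\le\kappa}\ \sum_{u\in\mathcal W_t}\Delta_i(x_u)\le2700JL^5\mathcal E.\tag{10}$$

*Step 2: old exploration values bound the current width.* In the last batch of phase $i$, active actions have $G\le W_i$ and inactive ones have $G<\Delta_i/(\lambda\Lambda)$. Widths decrease, so the invariant of Lemma 6.6 gives, for all $x$,
$$w_n(x)+\eta PW_i(x)\le W_i(s)+\frac{\Delta_i(x)}{\lambda\Lambda}.\tag{11}$$

If $s_t\notin F_n$, let $i=i(s_t)<n$ be the first phase in which $s_t$ had its current color. Then $h_i(s_t)-h_n(s_t)\le\kappa$ and $W_i(s_t)\le2W_n(s_t)$. Multiply (11) at $x_u$ by $\eta^{u-t}\ge1/4$ and sum over $u\in\mathcal W_t$:
$$\frac14\sum_{u\in\mathcal W_t}w_n(x_u)\le2W_n(s_t)+\frac1{\lambda\Lambda}\sum_{u\in\mathcal W_t}\Delta_i(x_u)+\sum_{u\in\mathcal W_t}\eta^{u-t+1}\big(W_i(s_{u+1})-PW_i(x_u)\big).$$

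Now sum over all $t$ with $s_t\notin F_n$.

- By rule (b), the first terms total at most $2(\mathcal B+3L)$.
- By (10), applied to each $i<n$, the second terms total at most $2700IJL^5\mathcal B$.
- Grouped by $u$, the third terms are martingale differences of range at most $3L^2$. By (M), they total at most $\mathcal B$.

By (R), every time $u>L$ lies in one of these windows. Hence
$$\sum_uw_n(x_u)\le L+8(\mathcal B+3L)+10800\,IJL^5\mathcal B+4\mathcal B<\lambda\mathcal B.$$
So the batch does not satisfy rule (a). ∎
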